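# Two Trajectories Suffice for the Neural ODE Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dupont, Doucet and Teh that no Neural ODE equals $-1$ on a ball and $1$ on a surrounding annulus. The proof keeps the original hypotheses, compares only two trajectories and needs no topology or convexity. A few more lines show that the features of the two regions are never linearly separable, with a sharp bound on their overlap.

## 1 Introduction

Neural ODEs (NODEs) transform their input by solving a differential equation (Chen et al., 2018), and several works have examined what this costs in expressivity (Dupont et al., 2019; Zhang et al., 2019; Kuehn and Kuntz, 2023, 2024). The basic result is the main theorem of Dupont et al. (2019, Proposition 2): in every dimension, an ODE layer followed by a linear layer fails to represent a function equal to $-1$ on a ball and $1$ on an annulus around it. Their proof shows that the flow is a homeomorphism, deduces that it preserves interiors and boundaries, and finishes with a convexity argument.

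In this note, we prove the theorem without any of these three steps. We move the endpoint of one trajectory slightly in the direction of the output weights and solve the ODE backwards. The new trajectory still starts in the ball, but it has a different output. The complete argument, including the one estimate it needs, is the single proof in Appendix A. Moving the endpoint along a whole ray also recovers the linear inseparability established in the original proof.

## 2 Neural ODEs

We work under the hypotheses of Dupont et al. (2019, Appendix A). Fix $d\ge1$ and $T>0$, and write $\|\cdot\|$ for the Euclidean norm. Let $\mathbf f:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be continuous in $t$ and satisfy, for some $C\ge0$,

$$\|\mathbf f(\mathbf y,t)-\mathbf f(\mathbf y',t)\|\le C\|\mathbf y-\mathbf y'\|\qquad\text{for all }\mathbf y,\mathbf y',t.$$

We do not assume that $\mathbf f$ is differentiable, so ReLU networks are allowed.

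**Trajectories.** A trajectory is a solution of $\dot{\mathbf h}(t)=\mathbf f(\mathbf h(t),t)$ on $[0,T]$. We quote only one result, the Picard–Lindelöf theorem (see, e.g., Coddington and Levinson, 1955):

> For each $\mathbf y\in\mathbb R^d$ and $t_0\in[0,T]$, exactly one trajectory satisfies $\mathbf h(t_0)=\mathbf y$.

This theorem is already needed to define the model. It makes no claim about how trajectories depend on $\mathbf y$.

**The model.** The features of an input $\mathbf x$ are $\phi(\mathbf x)=\mathbf h(T)$, where $\mathbf h$ is the trajectory with $\mathbf h(0)=\mathbf x$. A NODE is a function

$$N(\mathbf x)=\mathbf w^\top\phi(\mathbf x)+b,\qquad \mathbf w\in\mathbb R^d,\ b\in\mathbb R.$$

The model of Dupont et al. is the case $b=0$.

**The target.** For $0<r_1<r_2<r_3$, put

$$A=\{\mathbf x:\|\mathbf x\|\le r_1\},\qquad B=\{\mathbf x:r_2\le\|\mathbf x\|\le r_3\}.$$

Throughout, $g$ is any function equal to $-1$ on $A$ and $1$ on $B$.

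## 3 A motivating example in 1d

To represent $g$ with $d=1$, a NODE must have $w\ne0$, so its flow must shrink the interval $A=[-r_1,r_1]$ to a point. The natural attempt is the strongest contraction allowed, $f(h,t)=-Ch$. This gives $\phi(x)=e^{-CT}x$, and the features of $A$ still fill an interval of radius $r_1e^{-CT}$.

This example is the worst case in every dimension, and $r_1e^{-CT}$ is the distance by which we will move the endpoint.

## 4 Neural ODEs cannot be flat on a ball

The following statement contains the theorem of Dupont et al.

**Proposition 1.** *If a NODE is constant on $A$, then $\mathbf w=0$. In particular, no NODE agrees with $g$ on $A\cup B$.*

Appendix A has the proof. The idea is that running the ODE backwards increases the distance between two trajectories by a factor of at most $e^{CT}$. A trajectory ending within $r_1e^{-CT}$ of $\phi(\mathbf 0)$ must therefore start in $A$. If its endpoint is displaced in the direction $\mathbf w$, its output exceeds $N(\mathbf 0)$. The annulus serves only to exclude constant models.

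## 5 Sets Neural ODEs cannot separate

The original proof gives more than its statement, since it also shows that no hyperplane separates $\phi(A)$ from $\phi(B)$. Our argument gives this in quantitative form.

**Proposition 2.** *For every NODE and every $r>0$, there is a point $\mathbf x$ with $\|\mathbf x\|=r$ and*

$$N(\mathbf x)\le N(\mathbf 0)-re^{-CT}\|\mathbf w\|.$$

To prove this (Appendix B), we slide the endpoint from $\phi(\mathbf 0)$ in the direction $-\mathbf w$. The output decreases at a constant rate, while the starting point moves continuously from the origin to infinity and so meets every sphere about the origin. The constant is sharp: for $\mathbf f(\mathbf h,t)=-C\mathbf h$, the right-hand side is the minimum of $N$ on the sphere.

**Classification.** Take $r=r_2$ and any $\mathbf w\neq0$, and apply Proposition 2 to both $\mathbf w$ and $-\mathbf w$. On $B$, the function $\mathbf w^\top\phi$ then takes values strictly below and strictly above its value at $\mathbf 0\in A$. Hence no hyperplane separates $\phi(A)$ from $\phi(B)$, even weakly.

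**Approximation.** For $r=r_2$, the point $\mathbf x$ lies in $B$ and satisfies $(N(\mathbf 0)+1)+(1-N(\mathbf x))\ge2$. Every NODE therefore has $\sup_{A\cup B}|N-g|\ge1$, which is the error of the zero function.

### 5.1 Relation to other proofs

We now compare our argument with earlier ones and credit the ideas it shares with them.

**Homeomorphisms.** Olah (2014) explained the disk and annulus obstruction for narrow feedforward networks through homeomorphisms. For NODEs, Dupont et al. (2019) quote Gronwall's lemma and prove that $\phi$ and $\phi^{-1}$ are continuous. They then quote the preservation of interiors and boundaries, and write each interior point of the deformed ball as a convex combination of boundary points. Of all this, Appendix A retains only the integrating factor behind the lemma of Gronwall (1919). It is differentiated in one line and used once, for one pair of trajectories.

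**Open maps.** Beise and Dias Da Cruz (2020, Theorem 11) prove a maximum principle for narrow feedforward networks. A related argument for NODEs, which we regard as folklore, is the shortest alternative we know: a homeomorphism followed by a nonconstant affine function is an open map, and so is not constant on a ball. That argument first requires continuity of the inverse flow, which is where the work lies. Our proof can be seen as reducing it to one point and one direction, after which a direct calculation suffices.

**Critical points.** Kuehn and Kuntz (2024, Theorem 4.11) show that non-augmented NODEs with full-rank affine layers have no critical points. This implies Proposition 1 when $\mathbf f$ is continuously differentiable in the state. It relies on differentiability of the flow and on the variational equation, and it excludes ReLU fields. Our proof is a finite-difference counterpart that needs neither tool.

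**Unbounded decision regions.** Johnson (2018) and Beise et al. (2018) show that narrow feedforward networks have unbounded level sets and decision regions, respectively. Kuehn et al. (2026) study the same phenomenon in ResNets. Pulling a half-line back to the input space, as we do in Appendix B, already appears in the ReLU case of the main theorem of Beise et al.

## 6 Scope and Future Work

Our contribution is the shorter argument. The obstruction is due to Dupont et al., and the estimates on trajectories are classical. The saving is greatest for the theorem as they state it. For Proposition 2 we need the estimate in both time directions, and the gain is that the intermediate value theorem replaces the topology and convexity.

**Weaker hypotheses.** Kuehn and Kuntz (2023, Theorem 2.11) extend the original theorem to affine layers on both sides of the flow. Their framework assumes non-crossing and continuous dependence of trajectories in place of a Lipschitz condition. We use the Lipschitz constant explicitly, so our proof does not cover all of that framework. It would be interesting to have an equally direct argument there.

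## 7 Conclusion

We proved the main theorem of Dupont et al. under its original hypotheses by solving the ODE once forwards and once backwards. Repeating the backward solve along a ray also ruled out linear separation and uniform approximation.

## Appendix A: Proof that NODEs cannot be flat on a ball

**Proposition 1.** *If a NODE is constant on $A$, then $\mathbf w=0$. In particular, no NODE agrees with $g$ on $A\cup B$.*

*Proof.* Suppose $\mathbf w\ne0$ and put $\mathbf v=r_1e^{-CT}\,\mathbf w/\|\mathbf w\|$. Let $\mathbf h$ be the trajectory with $\mathbf h(0)=\mathbf 0$, and let $\mathbf k$ be the trajectory with $\mathbf k(T)=\mathbf h(T)+\mathbf v$. By the Lipschitz condition, $\mathbf z=\mathbf k-\mathbf h$ satisfies $\|\dot{\mathbf z}\|\le C\|\mathbf z\|$, so Cauchy–Schwarz gives

$$\frac{\mathrm d}{\mathrm dt}\Big(e^{2Ct}\|\mathbf z\|^2\Big)=2e^{2Ct}\Big(C\|\mathbf z\|^2+\mathbf z^\top\dot{\mathbf z}\Big)\ge0. \tag{1}$$

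Hence $\|\mathbf k(0)\|=\|\mathbf z(0)\|\le e^{CT}\|\mathbf z(T)\|=r_1$. Both $\mathbf 0$ and $\mathbf k(0)$ thus lie in $A$, and yet

$$N(\mathbf k(0))-N(\mathbf 0)=\mathbf w^\top\mathbf v>0.$$

So a NODE that is constant on $A$ has $\mathbf w=0$. It is then constant everywhere, whereas $g$ takes two values on $A\cup B$. $\square$

## Appendix B: Proof that NODEs cannot separate a sphere from its center

**Proposition 2.** *For every NODE and every $r>0$, there is a point $\mathbf x$ with $\|\mathbf x\|=r$ and $N(\mathbf x)\le N(\mathbf 0)-re^{-CT}\|\mathbf w\|$.*

*Proof.* If $\mathbf w=0$, any point of the sphere will do, so assume $\mathbf w\ne0$. The calculation (1) holds for the difference $\mathbf z$ of any two trajectories. With $-C$ in place of $C$, it shows that $e^{-2Ct}\|\mathbf z\|^2$ is nonincreasing. Together these give

$$e^{-CT}\|\mathbf z(T)\|\le\|\mathbf z(0)\|\le e^{CT}\|\mathbf z(T)\|. \tag{2}$$

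For $s\ge0$, let $\mathbf x_s$ be the starting point of the trajectory that ends at $\phi(\mathbf 0)-s\,\mathbf w/\|\mathbf w\|$. Then $\mathbf x_0=\mathbf 0$ and $N(\mathbf x_s)=N(\mathbf 0)-s\|\mathbf w\|$. By (2),

$$e^{-CT}|s-s'|\le\|\mathbf x_s-\mathbf x_{s'}\|\le e^{CT}|s-s'|.$$

So $s\mapsto\|\mathbf x_s\|$ is continuous. Taking $s'=0$ shows that it is at most $r$ at $s=re^{-CT}$ and at least $r$ at $s=re^{CT}$. By the intermediate value theorem, $\|\mathbf x_s\|=r$ for some $s\ge re^{-CT}$, and $\mathbf x=\mathbf x_s$ is the required point. $\square$

*Remark.* The map $\phi$ is a bijection by Picard–Lindelöf, and (2) says that $\phi$ and $\phi^{-1}$ are Lipschitz. The homeomorphism property (Dupont et al., 2019, Proposition 3) therefore follows as well.
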